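\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Gr}{\mathrm{Greedy}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{Optimality Gaps without a Declared Interface\\for Local Vector Search on a Random Base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An early-termination rule trades the cost of a vector search against the risk of an inexact answer.
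Zhang, Li, Zheng and Sun bound how far such a rule is from the best monotone rule on a declared interface.
Against rules that read the whole trajectory they have only the clairvoyant bound, and Wu and Rus show that no distribution-free certificate improves on it for general trajectories with continuous inputs.
We break this ceiling for \emph{local} searches over a random base.
These include best-first traversal of exact nearest-neighbor graphs and of exactly pruned graphs, but not in general of incrementally built HNSW graphs.
The base is a Poisson sample from an arbitrary unknown distribution, and the answer may obey any matroid constraint.
A competing rule may read every visited item, know the distribution, and store a bounded number of bits about the base.
We certify the optimum of cost plus a multiple of risk to any additive accuracy, from the base and a number of queries that is independent of the dimension, the base size and the distribution.
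The bound is tight, in that a rule that knows the distribution and the logs of these queries attains it to that accuracy.
Our key idea is that the items a search narrowly fails to visit, taken with alternating weights, act as fresh draws of its next step.
The general query bound is very large.
It becomes polynomial given an accurate model, which need not be trusted, or given $\tilde O(\gamma^{-2})$ extra items per base item, for an error of $\gamma$ times the loss range at fixed confidence.
With neither, any fixed factor above two is reached at risk resolution $\theta$ with $\exp(\tilde O(1/\theta))$ queries, and any constant factor requires inspecting $\exp(\Omega(1/\theta))$ items in the worst case.
\end{abstract}

\section{Introduction}
A graph search for nearest neighbors often holds the exact answer long before it ends, but it receives no signal when this happens.
Learned rules~\cite{laet,darth} guess that moment, and calibration~\cite{conann,cast} controls the errors of the guess.
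The designer of a calibrated rule then needs to know whether better features or a larger predictor could still save much.

Zhang, Li, Zheng and Sun~\cite{cast} answer this within a class.
They fix a score, bucket its running minimum, and bound the cost of every rule that is monotone in this \emph{interface}.
On their main workloads their rule is within a factor 1.132 of the class optimum, so any large saving must come from outside the class.
There their only bound is the cost of a clairvoyant, who is told when the answer is complete and pays 2.8 to 3.3 times less than the class optimum.
They leave open how much of that factor a real rule could collect.

Three obstacles stand in the way of an answer.
First, a query never repeats, so logs alone cannot show that its outcome was unpredictable.
Wu and Rus~\cite{wurus} turn this into a theorem: if the initial input has no atoms, a lower bound that is valid for every trajectory law exceeds the clairvoyant value with probability at most its error level.
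Second, the dual bounds of optimal stopping~\cite{rogers,haugh} need several continuations of one history, whereas a search on a given index has exactly one.
Third, a rule trained on the index may memorize part of it, and a rule that memorizes all of it is clairvoyant.

Our key idea is to use the randomness of the \emph{base}, which~\cite{cast} already models as an independent sample.
Many searches choose each new item as the first base item in some order.
We call them local.
For such a search over a Poisson sample, the items in the unexplored region remain a Poisson sample, whatever a rule has computed from the past.
The second, third and later items in the order therefore carry information on how the first could have turned out.
With suitable alternating weights they simulate independent continuations of the search, without any knowledge of the distribution.
This removes the first two obstacles.
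We remove the third by conditioning each query on the logs of the earlier ones, which makes all bounds hold on the one base that was actually drawn.

Let $H$ be the horizon of the search and $\lambda$ the price of a failure.
The \emph{loss} of a rule is its cost plus $\lambda$ times its risk, and it lies in $[0,B]$ with $B=H+\lambda$.
We define a benchmark $g$ from the logs of $m$ queries.
With high probability and up to $O(B\sqrt{(b+1)/m})$, no rule that stores $b$ bits about the base has loss below $g$, and a rule that knows only the distribution and the logs has loss at most $g$ (Proposition~\ref{prop:bench}).
For every local search, matroid and distribution, we prove the following.
\begin{itemize}
\item The base alone suffices to certify $g$ within $\gamma B$ at fixed confidence, with a number of queries that depends only on $H$ and $\gamma$ (Theorem~\ref{thm:exact}). The clairvoyant bound, in contrast, can be too small by an arbitrary factor.
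\item Polynomially many queries suffice to turn any model of the search into a valid bound, which is tight when the model is accurate (Theorem~\ref{thm:model}). Without a model, $O(\gamma^{-2})$ queries and $\tilde O(\gamma^{-2})$ unindexed items per base item suffice at fixed confidence, for every horizon (Theorem~\ref{thm:pool}). These results yield the cost-risk frontier up to a small slack in each coordinate (Corollary~\ref{cor:frontier}).
\item Counting the unvisited items that would change the answer certifies $g$ within any fixed factor above two, up to an additive $\theta\lambda+2$, with $\exp(\tilde O(1/\theta))$ queries (Theorem~\ref{thm:two}). No constant factor is possible in general from $\exp(o(1/\theta))$ inspected items (Theorem~\ref{thm:lower}).
\end{itemize}

Locality is a real restriction, and the HNSW and Vamana graphs measured in~\cite{cast} need not satisfy it.
Our results improve on the clairvoyant bound when the base is much larger than the part that the logs reveal.
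They concern what can be certified, and we report no experiments.

\section{Related Work}
\paragraph{Certificates of optimality}
The lower bound of~\cite{cast} covers monotone rules on a finite interface.
M\"uller, Luo and Barber~\cite{muller} prove that distribution-free lower bounds on risk are trivial for sufficiently rich model classes.
Wu and Rus~\cite{wurus}, the closest work, determine the corresponding ceiling for stopping policies.
They pass it by assuming a sufficient summary of the history or a known bound on the information that a summary loses.
We need neither assumption.
Our results are consistent with their ceiling, because a local search over a random base cannot generate every trajectory law, and because we read items off the trajectory.

\paragraph{Guarantees for vector search}
Worst-case lower bounds are known for graph search~\cite{daliri} and for per-query recall guarantees~\cite{loh}, and hierarchical navigation has been analyzed on point processes~\cite{bhamidi}.
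These results do not measure the optimum of a given workload.
Francis-Landau and Van Durme~\cite{francis} certify an answer by covering its ball with the neighborhoods of an exact nearest-neighbor graph.
Lemma~\ref{lem:score} is a probabilistic form of that test.
Our local searches follow the adaptive priority model of Borodin, Nielsen and Rackoff~\cite{borodin}.

\paragraph{Optimal stopping}
We use martingale duality~\cite{rogers,haugh}, information relaxation~\cite{brown} and the random tree of Broadie and Glasserman~\cite{broadie}.
Like the approximation scheme of Chen and Goldberg~\cite{chen}, these methods presuppose a known model or a simulator.
The factor two comes from the break-even rule for ski rental~\cite{karlin}, a problem that Ma and Tzamos~\cite{ma} extend to supermartingale prices.
That two independent outcomes reveal the squared error of a conditional mean is familiar from reinforcement learning~\cite{baird} and uncertainty estimation~\cite{johnson}.

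\paragraph{Estimating the unseen}
Our weights are those of Good and Toulmin~\cite{good}, with the smoothing of Efron and Thisted~\cite{efron} analyzed in~\cite{osw}.
Our lower bound uses moment matching as in Wu and Yang~\cite{wuyang}.
The Markov property of Poisson processes at stopping sets is classical~\cite{zuyev}.
Our contribution is to build from these tools a simulator for an adaptive search out of its own base, and to derive certificates against unrestricted observations.

\section{Problem Formulation}
\subsection{Constrained queries on a random base}
Items belong to a standard Borel space $\X$.
An item consists of an embedding, any categories, and a uniform tag that breaks ties and supplies the randomness of the index.
The \emph{base} $D$ is a Poisson process with a finite nonatomic intensity $\mu$.
Equivalently, it consists of a Poisson number of independent draws from $\mu/n$, with mean $n=\mu(\X)$.
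Lemma~\ref{lem:fixed} treats a base of fixed size.
Queries are independent draws from a distribution $\nu$, independent of $D$.
All sets, orders and maps below are assumed jointly measurable.

A query orders $\X$ by distance and specifies a matroid on $\X$.
For finite $A$, the set $\Gr(A)$ consists of those $y\in A$ that are not spanned by the nearer items of $A$.
The exact answer is $\Gr(D)$.
The uniform matroid gives plain $k$-NN, and a transversal matroid truncated to rank $k$ gives the queries of~\cite{cast}.

\subsection{Local searches}
\begin{definition}[Local search]
A \emph{probe} is a set $E\subseteq\X$ with a total order $\prec$.
It returns the first item of $D\cap E$, or $\bot$ if there is none.
A \emph{local search} with horizon $H\ge1$ makes $H$ probes, called steps, with results $v_1,\dots,v_H$.
Step $t+1$ is determined by the query and $v_1,\dots,v_t$.
Let $A_t$ be the set of items among $v_1,\dots,v_t$.
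Stopping at time $t$ costs $t$ and returns $\Gr(A_t)$.
\end{definition}

In a directed exact nearest-neighbor graph, the next entry in the list of $v$ is the base item nearest to $v$ among those not yet listed, so reading it is a probe.
The same holds when lists are pruned greedily with the whole base as candidates, as in the MRNG~\cite{nsg} and the slow variant of DiskANN~\cite{indyk}, with or without a degree cap.
The probe then omits the points that earlier entries occlude.
Layers and entry points chosen by tags are read by probes too.
So are inverted lists and hash buckets whose cells are fixed independently of the base.

Steps can be made to count distinct visits.
A read that yields no new item has a result that can be computed from the visited items.
The sequence of reads up to the next new item is therefore known in advance.
Cutting each read at its first visited item and concatenating them gives a single probe.
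One extra step accounts for the reads that follow the last visit.
Graphs built with approximate candidate searches and reverse edges, such as HNSW~\cite{hnsw}, are not local in general.

The \emph{improving set} at time $t$ is
\[
I_t=\{y\in\X\setminus A_t:\ y\in\Gr(A_t\cup\{y\})\}.
\]
Spans grow with $A_t$, so $I_{t+1}\subseteq I_t$.
An unvisited member of $\Gr(D)$ lies in $I_t$.
If there is none, then $\Gr(A)=\Gr(D)$ for all $A_t\subseteq A\subseteq D$, so $D\cap I_t$ is empty.
Hence $F_t=\mathbf 1\{D\cap I_t\ne\emptyset\}$ indicates that stopping at $t$ fails, and $F_t$ is nonincreasing.

\subsection{Rules and audits}
A \emph{rule} $f$ chooses a time $T\in\{0,\dots,H\}$.
Its decision at time $t$ is an arbitrary function of the query, the results $v_1,\dots,v_t$ and private coins.
Its cost and risk on the realized base are
\[
C_D(f)=\E[T\mid D],\qquad R_D(f)=\E[F_T\mid D].
\]
We fix $\lambda\ge0$, put $B=H+\lambda$, and call $C_D+\lambda R_D$ the loss.

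\begin{definition}[Audit]
An \emph{audit} processes $m$ queries in turn on the same base, without knowing $\mu$.
For each query it runs the $H$ steps and probes $I_0,\dots,I_H$.
It may then make finitely many further probes, chosen adaptively and with private coins.
The query, the coins and the results form the \emph{log} of that query.
The \emph{footprint} $W$ is the expected number of distinct items in all logs.
\end{definition}

Let $\Ls_i$ be the $\sigma$-field of the first $i$ logs.
For a quantity $X$ with value $X_i$ on query $i$, write
\[
\bar X=\frac1m\sum_{i=1}^mX_i,\qquad \av X=\frac1m\sum_{i=1}^m\E[X_i\mid\Ls_{i-1}].
\]
If $X_i$ is $\Ls_i$-measurable and lies in a fixed interval of length $w$, the Azuma--Hoeffding inequality gives, for each sign,
\begin{equation}\label{eq:azuma}
\Prob\big(\pm(\bar X-\av X)>x\big)\le e^{-2mx^2/w^2}.
\end{equation}

\subsection{The benchmark}
Consider query $i$, whose index we suppress.
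Let $\Hs_t$ be generated by $\Ls_{i-1}$, the query and $v_1,\dots,v_t$.
Define the \emph{exact score} $s_t=\E[F_t\mid\Hs_t]$, put $Z_t=t+\lambda s_t$, and let
\[
V_H=Z_H,\qquad V_t=\min\{Z_t,\ \E[V_{t+1}\mid\Hs_t]\}.
\]
Then $V_0$ is the minimum of $\E[T+\lambda F_T\mid\Hs_0]$ over all stopping times, randomized or not.
It is attained by the rule $f_i$ that stops when $Z_t=V_t$ first holds.
Our benchmark is
\[
g=\av{V_0}.
\]
It depends on the audit, and the next proposition gives its meaning for every audit.
Let $f^\circ$ be the uniform mixture of $f_1,\dots,f_m$.
This rule depends on the base only through the logs.

\begin{proposition}[Meaning of the benchmark]\label{prop:bench}
Let $\mathcal F$ be a finite set of rules that may depend on $\mu$ and $\nu$ but is fixed before $D$ and the queries are drawn.
Put $e_m=B\sqrt{2\ln(2(|\mathcal F|+1)/\delta)/m}$.
With probability at least $1-\delta$,
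\begin{align*}
C_D(f)+\lambda R_D(f)&\ge g-e_m\quad\text{for all }f\in\mathcal F,\\
C_D(f^\circ)+\lambda R_D(f^\circ)&\le g+e_m .
\end{align*}
\end{proposition}

\pf
For $f\in\mathcal F$, let $X_i$ be $T+\lambda F_T$ on query $i$, averaged over the coins of $f$.
It is determined by the log, and $\av X\ge g$.
Given $D$, the $X_i$ are independent, and their mean is the loss of $f$.
Two applications of~\eqref{eq:azuma} with $x=e_m/2$, one of them conditional on $D$, give the first line for $f$.
Now let $X_i$ be the corresponding value for $f_i$.
Then $\av X=g$, and $\E[X_i\mid D,\Ls_{i-1}]$ is the loss of $f_i$.
Two more applications give the second line.
A union bound over the $2(|\mathcal F|+1)$ events finishes the proof.\done

A member of $\mathcal F$ may be chosen after inspecting the whole base.
Thus $|\mathcal F|=2^b$ covers any predictor with $b$ bits of parameters, with any features of the trajectory and any amount of training on the actual index.

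We will use two standard facts.
First, $V$ is a submartingale with values in $[0,B]$.
Let $M$ be its martingale part, with $M_0=0$ and $M_{t+1}-M_t=V_{t+1}-\E[V_{t+1}\mid\Hs_t]$.
Then
\begin{equation}\label{eq:dual}
Z_t\ge V_t\ge V_0+M_t,\qquad \E M_H^2\le B^2,
\end{equation}
where the second bound follows from $\E(M_{t+1}-M_t)^2\le\E V_{t+1}^2-\E V_t^2$.
Second, let $\Gamma_j=\{\lceil lH/2^j\rceil:0\le l\le2^j\}$.
Rounding a stopping time up to $\Gamma_j$ adds at most $H2^{-j}$ to its cost and does not increase its risk.

\section{The Structure of Local Search}
\subsection{The unexplored region}
A probe that returns $v$ \emph{explores} the set $\{y\in E:y\preceq v\}$, and one that returns $\bot$ explores all of $E$.
After a sequence of probes, let $U$ be the unexplored region and $K$ the set of returned items, so that $D\setminus U=K$.
The \emph{default} of a further probe is the first item of $K\cap E$, or $\bot$ if there is none.
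Its \emph{fresh part} $E'$ consists of the points of $E\cap U$ that precede the default, where $\bot$ comes last.
The probe returns the first item of $D\cap E'$ if there is one, and its default otherwise.

\begin{lemma}[Unexplored items]\label{lem:markov}
After an adaptively chosen finite sequence of probes, and conditionally on everything seen, $D\cap U$ is a Poisson process with intensity $\mu|_U$.
The explored mass $u=\mu(\X\setminus U)$ satisfies $\E u=\E|K|=\E(u-|K|)^2$.
\end{lemma}

\pf
For a finite nonatomic measure $\rho$ on an ordered set $E'$, put $x(y)=\rho\{y':y'\prec y\}$.
By symmetry, $\int x^j\,d\rho=\rho(E')^{j+1}/(j+1)$ for all $j\ge0$.
Hence $x$ maps $\rho$ to Lebesgue measure on $[0,\rho(E')]$.

We use induction on the probes, with $\rho=\mu|_{E'}$.
By the Mecke equation~\cite[Ch.~4]{last} and independence on disjoint sets, the first item of $D\cap E'$ has density $e^{-x(y)}$ with respect to $\rho$.
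Given that item, or given that there is none, the process on the remaining region is still Poisson.

The newly explored mass is thus distributed as $\min\{\xi,\rho(E')\}$ for a standard exponential $\xi$, and a new item appears exactly when $\xi<\rho(E')$.
The increment of $|K|-u$ therefore has conditional mean zero, and its conditional variance is the probability of a new item.
Summing over the probes gives the identities.
The bounds $|K|\le|D|$ and $u\le n$ justify the limit when the number of probes is random.\done

Write $U_t$ and $K_t$ for the state described by $\Hs_t$.
The next lemma identifies the exact score.
We set $s_t=s_H$ for $t>H$.

\begin{lemma}[Monotone score]\label{lem:score}
We have $s_t=1$ if $K_0\cap I_t\ne\emptyset$, and $s_t=1-e^{-\mu(I_t\cap U_t)}$ otherwise.
In particular, $s_t$ is nonincreasing on every trajectory.
For $c\ge1$, let $\sigma$ be the first integer $t\ge0$ with $\lambda s_t\le c(t+1)$.
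Then
\[
\sigma\le\min_{t\le H}Z_t\qquad\text{and}\qquad Z_{\min\{\sigma,H\}}\le(1+c)\sigma+c .
\]
\end{lemma}

\pf
Since $K_t=K_0\cup A_t$ and $I_t$ avoids $A_t$, the formula follows from Lemma~\ref{lem:markov}.
Both $I_t$ and $U_t$ shrink, which gives monotonicity.
If $t\ge\sigma$, then $Z_t\ge\sigma$.
If $t<\sigma$, then $Z_t\ge\lambda s_{\sigma-1}>c\sigma$.
Finally, $Z_{\min\{\sigma,H\}}\le\sigma+\lambda s_\sigma\le\sigma+c(\sigma+1)$.\done

This also explains the design of~\cite{cast}.
The exact score equals its own running minimum, and with $c=1$ a threshold that rises linearly in time is within a factor two, plus one step, of the optimum.

\subsection{Signed sampling}
The following lemma simulates the first item of a denser process from the first few items of a sparser one.
For integers $a,L\ge1$ and $1\le j\le L$, define
\[
w_j=(-1)^{j-1}\sum_{l=0}^{L-1}\Big(1-\frac1a\Big)^l\binom l{j-1}.
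\]
Then $\|w\|_1=\sum_{l<L}(2-2/a)^l$, which is at most $2^L$ and equals $L$ when $a=2$.

\begin{lemma}[Signed sampling]\label{lem:signed}
Let $y_1\prec y_2\prec\cdots$ be the items of a Poisson process with finite nonatomic intensity $\rho$ on an ordered set, followed by infinitely many copies of a default.
Let $y^\ast$ be the first entry of the same list for intensity $a\rho$.
For every bounded $\varphi$,
\[
\Big|\E\sum_{j=1}^Lw_j\varphi(y_j)-\E\varphi(y^\ast)\Big|\le2a\Big(1-\frac1a\Big)^L\|\varphi\|_\infty .
\]
\end{lemma}

\pf
Append a half-line after the ordered set, extend $\rho$ by Lebesgue measure on it, and identify its points with the default.
The function $x$ from the proof of Lemma~\ref{lem:markov} now maps $\rho$ to Lebesgue measure on $[0,\infty)$.
By the Mecke equation, $y_j$ has density $e^{-x}x^{j-1}/(j-1)!$ and $y^\ast$ has density $ae^{-ax}$ with respect to $\rho$.

The Laguerre polynomials $P_l(x)=\sum_j\binom lj(-x)^j/j!$ satisfy $|P_l(x)|\le e^{x/2}$ for $x\ge0$, and
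\[
\sum_{l\ge0}z^lP_l(x)=\frac{e^{-xz/(1-z)}}{1-z}\qquad(0\le z<1),
\]
see~\cite[(5.1.9), (7.21.3)]{szego}.
Take $z=1-1/a$.
The density of $y^\ast$ is $e^{-x}\sum_{l\ge0}z^lP_l(x)$.
The weighted sum of the densities of the $y_j$ is $e^{-x}\sum_{l<L}z^lP_l(x)$.
They differ by at most $az^Le^{-x/2}$, whose integral is $2az^L$.\done

To obtain $a$ independent signed draws of a probe result, give each unexplored base item an independent uniform label in $\{1,\dots,a\}$.
By Lemma~\ref{lem:markov}, the label classes are independent Poisson processes with intensity $\mu|_U/a$, and Lemma~\ref{lem:signed} applies to each.
An audit finds the first $L$ items of one class by listing $D\cap E'$ in order and labeling each item when it first meets it.
This explores an expected mass of at most $aL$, and so adds at most $aL$ to the footprint.

\subsection{A base of fixed size}
\begin{lemma}\label{lem:fixed}
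Let $n$ be a positive integer, and let an audit have footprint $W$.
Replacing $D$ by exactly $n$ independent draws from $\mu/n$ changes the law of the logs by at most $6W/n$ in total variation.
\end{lemma}

\pf
Let $\pi_x(j)=e^{-x}x^j/j!$.
The new law is the old one conditioned on $|D|=n$.
By Lemma~\ref{lem:markov}, its density is $\pi_{n-u}(n-|K|)/\pi_n(n)$.
The sequence $\pi_j(j)$ decreases, and $\ln(x/j)\ge1-j/x$ gives $\pi_x(j)\ge\pi_j(j)e^{-(x-j)^2/x}$.
So the density is at least $1-2(u-|K|)^2/n$ when $u$ and $|K|$ are both at most $n/2$.
The complementary event has probability at most $4W/n$, and $\E(u-|K|)^2=W$.\done

Consequently, Proposition~\ref{prop:bench} and Theorems~\ref{thm:exact}, \ref{thm:model} and~\ref{thm:two} hold for a base of fixed size with $\delta+6W/n$ in place of $\delta$.
Here $g$ and the other quantities remain the same functions of the logs.
Indeed, each event in their proofs either depends only on the logs or is bounded conditionally on $D$.

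\section{Certificates without an Interface}
Throughout this section the search is local, the base is Poisson, and $\gamma,\delta\in(0,1/2]$.
All bounds hold for every $\mu$, every $\nu$ and every matroid.
In the proofs it suffices to obtain an error that is a constant multiple of $\gamma B$.

\subsection{The base determines the optimum}
\begin{theorem}[Tight certificate]\label{thm:exact}
There is an audit that outputs a number $\ell$ with
\[
\Prob(g-\gamma B\le\ell\le g)\ge1-\delta .
\]
Its number of queries and its footprint are at most $\exp(O(a^2\ln a))\ln(2/\delta)$, where $a=H\,(1/\gamma)^{O(1/\gamma)}$.
The guarantee persists if more queries are used.
\end{theorem}

\pf
We first estimate $V_0$ with an ideal sampler.
A call to it names a hypothetical continuation of the history $\Hs_0$ and a probe.
It returns an independent draw of the probe result from its conditional law given that continuation.

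Let $J=\lceil\log_2(1/\gamma)\rceil$, $c=|\Gamma_J|\le1+2/\gamma$ and $R=\lceil c^2/\gamma^2\rceil$.
At a history of length $t\in\Gamma_J$, draw the result of probing $I_t$ a total of $R$ times.
Estimate $Z_t$ by $t$ plus $\lambda$ times the fraction of results other than $\bot$.
If $t=H$, return this estimate.
Otherwise, draw $R$ continuations to the next time of $\Gamma_J$, evaluate each recursively, and return the smaller of their average and the estimate of $Z_t$.

Each level adds at most $B/\sqrt R$ to the $L^2$ error, because a minimum is 1-Lipschitz in each argument.
Restricting to $\Gamma_J$ changes the optimum by at most $\gamma H$.
The output at the root thus lies in $[0,B]$, and its conditional mean is within $2\gamma B$ of $V_0$.
The procedure makes at most $a=2(H+1)R^c$ calls, and we pad it to exactly $a$.

Now we replace the sampler by the base.
Split $D\cap U_0$ into $a$ label classes, and put $L=\lceil a\ln(4a^2/\gamma)\rceil$.
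The default and the fresh part $E'$ of call $l$ are determined by the hypothetical history, and $E'\subseteq U_0$.
List the first $L$ items of class $l$ in $E'$, padded by the default.
Choose an index $j$ with probability $|w_j|/\|w\|_1$ and answer the call with $y_j$.
Multiply a running weight, initially one, by $\|w\|_1\,\mathrm{sign}(w_j)$.
Let $X$ be the final weight times the output at the root.
Then $|X|\le2^{aL}B$.

Given $\Hs_0$, class $l$ is independent of the answers to all earlier calls.
By Lemma~\ref{lem:signed}, each weighted call therefore acts as a signed kernel within $\eta=2ae^{-L/a}\le\gamma/(2a)$ of the ideal kernel, in operator norm on bounded functions.
Replacing the kernels one at a time changes the mean output by at most $((1+\eta)^a-1)B\le\gamma B$.
Hence $|\E[X\mid\Hs_0]-V_0|\le3\gamma B$, and so $|\av X-g|\le3\gamma B$.

By~\eqref{eq:azuma}, any $m\ge2\cdot4^{aL}\gamma^{-2}\ln(2/\delta)$ gives $|\bar X-g|\le4\gamma B$ with probability at least $1-\delta$.
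We output $\ell=\bar X-4\gamma B$.
The footprint is at most $m(2H+1+a^2L)$.\done

The best distribution-free certificate for a local search is therefore the optimum itself.
The next two theorems reach it with polynomial sample sizes.

\subsection{Checking an untrusted model}
A \emph{model} supplies $\Hs_t$-measurable scores $\hat s_t\in[0,1]$ for $t\le H$ and $\Hs_t$-measurable functions $\varphi_t:\X\cup\{\bot\}\to[-B,B]$ for $t<H$.
The value $\varphi_t(v_{t+1})$ is its guess for $M_{t+1}-M_t$.
With $N=2H+1$, its \emph{error} $\Delta\ge0$ is defined by
\begin{multline*}
\Delta^2=N\Big\langle\sum_{t\le H}\lambda^2(\hat s_t-s_t)^2\\
+\sum_{t<H}\big(\varphi_t(v_{t+1})-M_{t+1}+M_t\big)^2\Big\rangle .
\end{multline*}
For every $\mu$ there is a model with $\Delta=0$.
The audit can evaluate a model but is not told its error.

\begin{theorem}[Polynomial verification]\label{thm:model}
Let $\mathcal G$ be a finite set of models, fixed before $D$ and the queries are drawn, and let $h=2H/\gamma$.
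There is an audit with any $m\ge Ch^4\ln^4h\,\ln(2|\mathcal G|/\delta)$ queries and footprint $O(mH\ln h)$ that computes a number $\ell$ for each model, where $C$ is an absolute constant.
With probability at least $1-\delta$, every model satisfies
\[
g-2\Delta-\gamma B\le\ell\le g .
\]
On the same event, a model with $\hat s=s$ and $\varphi=0$ has $\ell\ge(g-1)/2-\gamma B$.
\end{theorem}

\pf
Put $\hat M_t=\sum_{j<t}\varphi_j(v_{j+1})$ and
\[
Y=\min_{t\le H}\,(t+\lambda\hat s_t-\hat M_t).
\]
The model has $N$ residuals, namely $\alpha_t=\lambda(\hat s_t-s_t)$ and $\beta_t=\E[\varphi_t(v_{t+1})\mid\Hs_t]$.
Let $\mathcal E^2=N\av{\sum_t\alpha_t^2+\sum_t\beta_t^2}$.
Every stopping time satisfies $Z_T\ge Y+\hat M_T-\sum_t|\alpha_t|$.
Moreover, $\hat M_T$ and $\sum_{t<T}\beta_t$ have the same mean given $\Hs_0$.
The Cauchy--Schwarz inequality thus gives $g\ge\av Y-\mathcal E$.
By~\eqref{eq:dual} and the same inequality, $\av Y\ge g-\Delta$.
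Jensen's inequality gives $\mathcal E\le\Delta$.
Therefore
\begin{equation}\label{eq:model}
g-2\Delta\le\av Y-\mathcal E\le g .
\end{equation}

It remains to measure $\mathcal E$.
Each residual is the mean, given $\Hs_t$, of a known function of one probe result, and the function is bounded by $B$.
For $\beta_t$, the probe is step $t+1$ and the function is $\varphi_t$.
For $\alpha_t$, the probe is $I_t$ and the function is $\lambda(\hat s_t-\mathbf 1\{y\ne\bot\})$.
Take the fresh part of this probe relative to $(U_t,K_t)$ and split its base items by fair coins.
Apply Lemma~\ref{lem:signed} to each half, with $a=2$ and $L=\lceil\log_2(24N^2/\gamma^2)\rceil$.

Given $\Hs_t$, the two weighted sums are independent.
Each is bounded by $LB$ and has bias at most $4\cdot2^{-L}B$.
Their product estimates the squared residual with bias at most $12\cdot2^{-L}B^2$.
Let $Q$ be $N$ times the sum of the $N$ products.
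Then
\[
|Q|\le N^2L^2B^2,\qquad|\av Q-\mathcal E^2|\le\gamma^2B^2/2 .
\]
The lists do not depend on the model, so one audit serves all of $\mathcal G$.

Let $m\ge8N^4L^4\gamma^{-4}\ln(4|\mathcal G|/\delta)$.
Since $Y\in[-HB,B]$, inequality~\eqref{eq:azuma} shows that with probability at least $1-\delta$ every model has $|\bar Q-\mathcal E^2|\le\gamma^2B^2$ and $|\bar Y-\av Y|\le\gamma B$.
We output
\[
\ell=\bar Y-\gamma B-\sqrt{\max\{0,\ \bar Q+\gamma^2B^2\}} .
\]
On that event, $\av Y-\mathcal E-4\gamma B\le\ell\le\av Y-\mathcal E$, and~\eqref{eq:model} gives the first claim.
For the second, $\mathcal E=0$ and $Y=\min_tZ_t$, so Lemma~\ref{lem:score} with $c=1$ gives $g\le2\av Y+1$.\done

A poor model weakens the certificate but cannot invalidate it.
Because the guarantee is uniform over $\mathcal G$, the model may be trained on the index under audit.

\subsection{Unindexed items in place of a model}
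Suppose that the base is part of a larger corpus.
Let $D'$ be an independent Poisson process with intensity $r\mu$, and call $D\cup D'$ the \emph{pool}.
We tell the rule the pool but not which of its unexplored items belong to the base.
The resulting stopping problem does not involve $\mu$.
We show that the extra knowledge is worth little, however long the search is.

\begin{theorem}[Certificate from a pool]\label{thm:pool}
There is an absolute constant $C$ such that the following holds for $r\ge C\gamma^{-2}\delta^{-1}\ln^2(1/\gamma)$ and $m\ge C\gamma^{-2}\ln(2/\delta)$.
From the pool and the logs of an audit with no further probes, one can compute $\ell$ with $\Prob(g-\gamma B\le\ell\le g)\ge1-\delta$.
\end{theorem}

\pf
Put $p=1/(1+r)$, and let $\Ps_t$ be generated by $\Hs_t$ and the pool.
By Lemma~\ref{lem:markov}, given $\Ps_t$, each pool item in $U_t$ belongs to $D$ independently with probability $p$.
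A finite backward induction therefore computes
\[
X=\min_T\E[T+\lambda F_T\mid\Ps_0],
\]
where $T$ ranges over the stopping times of $(\Ps_t)$.

We first claim that if $\xi\in L^2$ is determined by $\Hs_t$ and $D$, and $\E[\xi\mid\Hs_t]=0$, then
\begin{equation}\label{eq:contract}
\|\E[\xi\mid\Ps_t]\|_2\le\sqrt p\,\|\xi\|_2 .
\end{equation}
Condition on $\Hs_t$ and let $\rho=\mu|_{U_t}$.
For bounded functions $h$, the variables $\xi_h=e^{-\int h\,d\rho}\prod_{y\in D\cap U_t}(1+h(y))$ span a dense subspace of $L^2$~\cite[Ch.~18]{last}.
Conditioning on the pool replaces the product by that of $1+ph(y)$ over the pool items in $U_t$.
With $x=\int hh'\,d\rho$, the covariance of $\xi_h$ and $\xi_{h'}$ is $e^x-1$, and that of their conditional means is $e^{px}-1$.
The function $p(e^x-1)-(e^{px}-1)$ has nonnegative Taylor coefficients, so it defines a positive semidefinite kernel.
This proves~\eqref{eq:contract}.

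Applying~\eqref{eq:contract} at $t=0$ to $T+\lambda F_T-V_0$, for the rule $f_i$, gives $X\le V_0+\zeta'$ with $\|\zeta'\|_2\le B\sqrt p$.

For the other direction, put $G_t=M_t+\lambda(F_t-s_t)$.
By~\eqref{eq:dual}, $t+\lambda F_t\ge V_0+G_t$.
For $t<t'$ we have $\E[G_{t'}-G_t\mid\Hs_t]=0$.
Both $F$ and $s$ are monotone in $[0,1]$, so the squared increments of each sum to at most one on any grid.
Together with~\eqref{eq:dual}, this gives
\[
\sum\E(G_{t'}-G_t)^2\le(B+2\lambda)^2\le9B^2,
\]
where the sum runs over consecutive times $t<t'$ of $\Gamma_j$.
Let $\zeta_j$ be the maximum of $|\E[G_{t'}-G_t\mid\Ps_t]|$ over these pairs.
By~\eqref{eq:contract}, $\|\zeta_j\|_2\le3B\sqrt p$.
The same bound holds for $\zeta_{-1}=|\E[G_H\mid\Ps_0]|$.

Let $J=\lceil\log_2(1/\gamma)\rceil$ and $\Gamma_{-1}=\{H\}$.
For a stopping time $T$ of $(\Ps_t)$, let $T_j$ be $T$ rounded up to $\Gamma_j$.
If $T_j\in\Gamma_{j-1}$, then $T_{j-1}=T_j$.
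Otherwise $T_{j-1}$ is the successor of $T_j$ in $\Gamma_j$.
Since $\{T_j=t\}\in\Ps_t$,
\[
\E[G_{T_{j-1}}-G_{T_j}\mid\Ps_0]\le\E[\zeta_j\mid\Ps_0]\qquad(0\le j\le J).
\]
We also have $T+\lambda F_T\ge V_0+G_{T_J}-\gamma H$.
Telescoping from $T_{-1}=H$ yields
\[
X\ge V_0-\gamma H-\sum_{j=-1}^J\E[\zeta_j\mid\Ps_0].
\]
Thus $|X-V_0|\le\gamma H+\zeta$ with $\|\zeta\|_2\le3(J+3)B\sqrt p$.
The same norm bound holds for $\bar\zeta$.
If $p\le\gamma^2\delta/(18(J+3)^2)$, Markov's inequality for $\bar\zeta^2$ gives $\bar\zeta\le\gamma B$ with probability at least $1-\delta/2$.
By~\eqref{eq:azuma}, the average of $V_0$ is within $\gamma B$ of $g$ with the same probability.
We output $\ell=\bar X-3\gamma B$.\done

The theorem bounds the data needed.
The exact backward induction may take exponential time.

\subsection{End-to-end bound on the frontier}
As in~\cite{cast}, a grid of multipliers covers all risk levels at once.
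Let $1/\gamma$ be an integer, and let $\lambda$ range over $\{0,\gamma H,2\gamma H,\dots,H/\gamma\}$.
Then $B\le2H/\gamma$.
Theorem~\ref{thm:exact} or~\ref{thm:pool} at accuracy $\gamma^2/2$, or Theorem~\ref{thm:model} with an exact model, gives numbers with $g_\lambda-\gamma H\le\ell_\lambda\le g_\lambda$.
Take enough queries that $e_m\le\gamma H$ in Proposition~\ref{prop:bench}, and split the error level among all these events.

\begin{corollary}[Frontier]\label{cor:frontier}
Put $\underline C(\varepsilon)=\max_\lambda(\ell_\lambda-\gamma H-\lambda\varepsilon)$.
On the joint event, the following hold for all $\varepsilon\in[0,1]$.
\begin{enumerate}
\item[(a)] Every $f\in\mathcal F$ with $R_D(f)\le\varepsilon$ has $C_D(f)\ge\underline C(\varepsilon)$.
\item[(b)] If $\underline C(\varepsilon)\le H$, some mixture $f$ of the rules $f^\circ_\lambda$ has $C_D(f)\le\underline C(\varepsilon)+4\gamma H$ and $R_D(f)\le\varepsilon+5\gamma$.
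\end{enumerate}
\end{corollary}

\pf
For (a), $C_D(f)+\lambda\varepsilon\ge g_\lambda-\gamma H\ge\ell_\lambda-\gamma H$.
For (b), the rule $f^\circ_\lambda$ has $C_D+\lambda(R_D-\varepsilon)\le\underline C(\varepsilon)+3\gamma H$.
For any multiplier in $[0,H/\gamma]$, the rule of the nearest grid point satisfies this with $4\gamma H$.
By the minimax theorem, one mixture does so for all these multipliers together.
That is,
\[
C_D(f)+\tfrac H\gamma\max\{0,R_D(f)-\varepsilon\}\le\underline C(\varepsilon)+4\gamma H\le5H,
\]
which gives both claims.\done

Part (a) uses only $\ell_\lambda\le g_\lambda$, so it holds with arbitrary models.
When $\underline C(\varepsilon)$ is positive, it can replace the denominator of the optimality ratio of~\cite{cast}.

\subsection{Size of the audit}
We return to audits that have neither a model nor a pool.
An error of $\theta\lambda$ in a certificate corresponds to a shift of $\theta$ in the risk level.
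At this resolution we determine the footprint needed for a constant factor, up to a logarithm in the exponent.

\begin{theorem}[Factor two from counts]\label{thm:two}
For every $\gamma$ there is $C_\gamma$ such that the following holds for $\theta\in(0,1/2]$.
An audit with any $m\ge\exp(C_\gamma\theta^{-1}\ln(1/\theta))\ln(2/\delta)$ queries and footprint at most $C_\gamma mH\theta^{-1}\ln(1/\theta)$ outputs $\ell$ with
\[
\Prob\big(\ell\le g\le(2+\gamma)\ell+\theta\lambda+2\big)\ge1-\delta .
\]
It uses only truncated counts $|D\cap I_t|$ and whether $I_t$ contains an item from an earlier log.
\end{theorem}

\pf
We may rescale $\gamma$ and $\theta$ by constants, and we assume $\gamma\le1/4$.
Put $h=1+\lceil2\gamma^{-3}\rceil$.
For integers $t\ge1$, let $R_t=\lfloor(h-1)\lambda/t\rfloor+1$ and $\psi_t(s)=\Prob(\mathrm{Bin}(R_t,s)\ge h)$.
Define
\[
\Phi=\sum_{\theta\lambda<t\le\lambda}\psi_t(s_{t-1}).
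\]

We first show $\av\Phi\le g$.
Let $\tau$ be the time of the $h$-th success in independent trials with success probability $s$.
Summing the negative binomial probabilities gives $\E[(h-1)/(\tau-1)]=s$.
Since $R_t\ge\tau$ exactly when $t\le(h-1)\lambda/(\tau-1)$, we get $\sum_{t\ge1}\psi_t(s)\le\lambda s$.
Fix $j\le H$.
The terms of $\Phi$ with $t\le j$ sum to at most $j$.
By monotonicity of the score, the others sum to at most $\lambda s_j$.
Hence $\Phi\le\min_jZ_j$.

Next take $\sigma$ from Lemma~\ref{lem:score} with $c=1+\gamma$.
For $1\le t\le\sigma$ we have $\lambda s_{t-1}>(1+\gamma)t$.
So $t<\lambda$, and the binomial mean $R_ts_{t-1}$ is at least $(1+\gamma)(h-1)$.
Chebyshev's inequality gives $\psi_t(s_{t-1})\ge1-\gamma$.
Thus $\Phi\ge(1-\gamma)(\sigma-\theta\lambda)$, and
\begin{equation}\label{eq:two}
g\le(2+\gamma)\av\sigma+2\le(2+4\gamma)(\av\Phi+\theta\lambda)+2 .
\end{equation}

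Finally we estimate $\av\Phi$.
For the terms of $\Phi$ we have $h\le R_t\le R:=\lfloor h/\theta\rfloor+1$.
Expanding $s^j$ in powers of $1-s$ in
\[
1-\psi_t(s)=\sum_{j<h}\binom{R_t}js^j(1-s)^{R_t-j}
\]
gives a combination of the powers $(1-s)^a$ with $1\le a\le R$.
The absolute values of its coefficients sum to at most $(2R)^h$.

Apply Lemma~\ref{lem:signed} to the fresh part of the probe $I_t$, with $\rho$ the restriction of $\mu$ and $\varphi=\mathbf 1\{\cdot=\bot\}$.
By Lemma~\ref{lem:score}, the target is $(1-s_t)^a$.
The weighted sum is bounded by $2^L$ and has conditional bias at most $2Re^{-L/R}$.
It depends only on the default and on $\min\{L,|D\cap I_t|\}$, and it vanishes when the default is an item.
Choose $L=\lceil R\ln((2R)^{h+1}/\theta)\rceil$.
Substituting these sums into $\Phi$ gives a statistic $X$ with $|\av X-\av\Phi|\le\theta\lambda$ and $|X|\le\lambda S$, where $S=1+(2R)^h2^L$.

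By~\eqref{eq:azuma}, $m\ge2S^2\theta^{-2}\ln(2/\delta)$ gives $|\bar X-\av\Phi|\le2\theta\lambda$ with probability at least $1-\delta$.
Then $\ell=\max\{0,\bar X-2\theta\lambda\}$ is at most $g$, and~\eqref{eq:two} gives $g\le(2+4\gamma)\ell+15\theta\lambda+2$.\done

\begin{theorem}[Unavoidable footprint]\label{thm:lower}
For every $A\ge1$ there are $c>0$ and $H$ with the following property.
For every sufficiently small $\theta>0$, there are a local search for plain 1-NN with horizon $H$, a query distribution and a multiplier $\lambda$ such that no audit has, for every $\mu$, both footprint at most $e^{c/\theta}$ and
\[
\Prob(\ell\le g\le A\ell+\theta\lambda+2)\ge0.9 .
\]
\end{theorem}

\pf
Put $H=\lceil20A\rceil$, $\lambda=H/(8\theta)$, $\kappa=32\theta$, $\eta=1/(1000A)$ and $L=\lfloor\eta/(96\kappa)\rfloor$.

We first construct two priors.
Let $x_j=\kappa+L(1-\cos(j\pi/L))/48$ for $0\le j\le L$.
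Let $c_j$ be the Lagrange coefficients with $P(0)=\sum_jc_jP(x_j)$ for all polynomials of degree at most $L$.
They sum to one and alternate in sign.
Applying the identity to the Chebyshev polynomial of $[x_0,x_L]$ gives
\begin{align*}
\sum_j|c_j|&=\cosh\big(L\operatorname{arcosh}(1+48\kappa/L)\big)\\
&\le\cosh\sqrt{96\kappa L}\le1+\eta .
\end{align*}
Let $\pi_0$ be proportional to $\sum_jc_j^+\delta_{x_j}$, and $\pi_1$ to $\delta_0+\sum_jc_j^-\delta_{x_j}$.
These probability measures have the same first $L$ moments and, for small $\theta$, are supported in $[0,L/12]$.
The first has no mass below $\kappa$, and the second has mass at least $1-\eta$ at zero.
Expanding $e^{-x}x^i/i!$ in powers of $x$ shows that their Poisson mixtures differ in total variation by at most
\[
\sum_{j>L}\frac{(2L/12)^j}{j!}\le\sum_{j>L}(e/6)^j\le2^{-L}.
\]

Let $d=2^{L-2}$, and let the query be uniform over the unit vectors $e_1,\dots,e_d$.
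Group $j$ consists of the items with embedding $e_j$ and has mass $\Lambda_j$.
The background consists of the items with embedding $d^{-1/2}(1,\dots,1)$ and has any fixed mass $n_0\ge\ln(100\lambda)$.
For query $e_j$, group $j$ is nearest, the background comes next, and tags break ties.
The search spends $H-1$ steps on the background in tag order and then probes group $j$ in tag order.
In world $b\in\{0,1\}$, the masses $\Lambda_j$ are independent draws from $\pi_b$.
The laws of the base in the two worlds differ by at most $d2^{-L}=1/4$, and hence so do the laws of $\ell$.

Suppose that an audit has the stated guarantee and footprint $W\le\kappa d/400$.
In world 0, Lemma~\ref{lem:markov} shows that the explored mass is at most $100W$ with probability at least 0.99.
At least half of the groups then keep unexplored mass $\kappa/2$ or more throughout the audit.
For a query at such a group and $t<H$, we have $\lambda s_t\ge\lambda(1-e^{-\kappa/2})\ge\lambda\kappa/4=H$.
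So $g\ge H/2$, and the guarantee forces $\ell\ge H/(4A)$ with probability at least 0.89.

In world 1, consider the rule that stops at time 1 if $\Lambda_j=0$ and at time $H$ otherwise.
It fails only if the background is empty.
Hence $g\le1+H\chi+\lambda\av{\mathbf 1\{\text{background empty}\}}$, where $\chi$ is the fraction of nonzero masses.
By Markov's inequality, with probability at least 0.98 we have $\chi\le100\eta$ and the last term is at most one.
Then $g\le H/(5A)$, so $\ell\le H/(5A)$ with probability at least 0.88.
This contradicts the distance $1/4$.
Finally, $\kappa d/400\ge e^{c/\theta}$ for a suitable $c$ and small $\theta$.\done

The same search shows how weak the clairvoyant bound can be.
Set every $\Lambda_j=\kappa$.
A clairvoyant has expected loss at most $2+\kappa H$, whereas $g\ge H/2$ with probability at least 0.99 for any audit of footprint at most $\kappa d/400$.
The ratio is unbounded as $H$ grows and $\theta$ shrinks, and here $d$ may be taken as large as we wish.

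\section{Conclusion}
For a local search over a random base, an optimality gap does not require a declared interface.
The base can simulate continuations of its own search, and this certifies the optimum against rules with arbitrary features of the trajectory and bounded memory of the base.
An accurate model or a larger corpus makes the sample sizes polynomial.
With neither, a constant factor needs a footprint exponential in the inverse risk resolution in the worst case, and simple counts nearly match that exponent.
It remains open to extend the certificates to incrementally built graphs, and to determine how the footprint of a tight certificate from the base alone must grow with the horizon.

\end{document}
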